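# Mixing-Free Persistent-Transient Policy Evaluation and the Minimax Price of Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator queries are needed to evaluate a reducible or periodic Markov chain when nothing is assumed about mixing or absorption times. Suppose the chain has $n$ states, positive transition probabilities at least $p$, and periods at most $d$. Up to logarithmic factors, the classical gain-bias pair costs $n^2/(p\varepsilon^2)$ queries, while the persistent-transient decomposition of Xu and Aggarwal costs $n^2d^2/(p\varepsilon^2)$. With unrestricted periods, estimating the expected reward at all times simultaneously costs $n^4/(p\varepsilon^2)$. The lower bounds hold for adaptive algorithms that know the support graph. The plug-in estimator attains all three rates, including on chains where estimation by absorption episodes takes exponentially many queries. The main tools are first- and second-order sensitivity bounds for powers of a stochastic matrix that depend only on its dimension.

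## 1 Introduction

The gain of a Markov reward process averages away periodic behavior. Xu and Aggarwal [1] retain this behavior by splitting the reward into a persistent profile and a transient component. Their construction rests on a basis $b$ that records the closed class and the phase offset at which the chain is absorbed. They prove that the new pair carries the same Poisson information as gain and bias. This leaves a statistical question: is it equally easy to learn?

The estimator in [1] learns $b$ from complete absorption episodes. Its query bound is therefore proportional to the expected absorption time $H_{\rm abs}$, and its other constants depend on a quotient contraction factor. Even when every positive transition probability is at least $1/4$, $H_{\rm abs}$ can be exponential in $n$. The smallest transition probability $p$ enters that bound only through support recovery.

We show that absorption and contraction parameters can be removed from the query count, and we find the cost that remains. In the table, $B$ is the norm of the map from rewards to biases.

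| Target | Accuracy | Minimax queries, up to logarithms |
|---|---|---|
| Gain and bias | $\varepsilon$ and $\varepsilon B$ | $n^2/(p\varepsilon^2)$ |
| Persistent profile, or the basis $b$ | $\varepsilon$ | $n^2d^2/(p\varepsilon^2)$ |
| Transient component, prescribed anchors | $\varepsilon B$ | $n^2d^2/(p\varepsilon^2)$ |
| Reward curve $(P^tr)_{t\ge0}$, any periods | $\varepsilon$ | $n^4/(p\varepsilon^2)$ |

Resolving phase thus multiplies the cost of evaluation by $d^2$. Two amplifications cause this. A path of order $n$ unlikely transitions turns a relative error $\delta$ into an error $n\delta$ in the rate at which the phase slips. If about $d^2$ slips precede absorption, the final phase drifts by about $nd\delta$ periods. The two mechanisms need only $O(n+d)$ states together, because elapsed time stores the offset.

**Contributions.**

- We construct chains with identical gains whose persistent profiles take $\Omega(n^2d^2/(p\varepsilon^2))$ queries to estimate.
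- We prove that a relative perturbation $\delta$ changes every power $P^t$ by $O(n^2\delta)$, and that this order is sharp.
- We show that the plug-in estimator matches every lower bound in the table, including the one that is uniform over all times.

Appendix A discusses earlier work and the origins of the techniques.

## 2 Formulation

Let $P$ be a stochastic matrix on $n\ge2$ states, with chain $(X_t)$ and known reward $r\in[0,1]^n$. A query at $s$ returns an independent sample from $P(s,\cdot)$. The class $\mathcal M(n,d,p)$ contains the matrices whose positive entries are at least $p$ and whose closed classes have periods at most $d$. We write $\|\cdot\|$ for the supremum norm and its induced matrix norm. The letters $C,c$ denote positive absolute constants.

### 2.1 Classical and persistent-transient targets

Let $P^\infty$ be the Cesàro limit of $P^t$ and let $H=(I-P+P^\infty)^{-1}-P^\infty$. The gain and normalized bias are $\rho=P^\infty r$ and $h=Hr$. Put $B=\max\{1,\|H\|\}$.

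Let closed class $i$ have period $d_i$, stationary law $\pi_i$, and cyclic classes $C_{i,k}$, with $k$ read modulo $d_i$. If $\tau$ is the entrance time of the recurrent set, the phase-offset basis is
$$b_{i,k}(x)=\mathbb P_x(X_\tau\in C_{i,k+\tau}).$$
The peripheral projection $E=\lim_{j\to\infty}P^{j\,n!}$ satisfies
$$E(x,y)=b_{i,k}(x)\,d_i\pi_i(y)\qquad(y\in C_{i,k})\tag{1}$$
and vanishes on transient columns. We call $Er$ the persistent profile.

Given anchors $a_{i,k}\in C_{i,k}$, set $\Pi v=v-\sum_{i,k}v(a_{i,k})b_{i,k}$. By [1, Theorem 3 and Corollary 2], the anchor-gauge decomposition is
$$v^\star=\Pi h,\qquad g^\star=r-(I-P)v^\star.\tag{2}$$
If all closed classes are deterministic cycles, then $\Pi=I-E$ and $g^\star=Er$.

### 2.2 Relative perturbations

A vector $\eta$ is *admissible for row $s$* if $\sum_y\eta_y=0$ and $|\eta_y|\le P(s,y)$ for all $y$. Add $\zeta\eta$ to row $s$. For a function $\Phi$ of the matrix, write $\partial_s\Phi$ and $\partial_s^2\Phi$ for its first two derivatives at $\zeta=0$.

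## 3 Sensitivity of persistent and finite-time behavior

This section measures the influence of one row on each target. Proofs are in Appendix B.

### 3.1 The peripheral projection

For $\lambda>0$, let $P^{(\lambda)}=\lambda((1+\lambda)I-P)^{-1}$.

**Lemma 1 (Limiting matrices).** *If all periods are at most $d$, then $|\partial_sE|\le2dE$ and $|\partial_s^2E|\le6d^2E$ entrywise. For every $P$, the same inequalities with $d=1$ hold for $P^\infty$ and $P^{(\lambda)}$.*

The proof applies the classical forest formula after adding a clock modulo the period. At a finite time $t$, the same device needs a clock with $t$ values and gives a bound that grows with $t$.

### 3.2 All horizons

**Theorem 1 (Time-uniform sensitivity).** *For every $n$-state stochastic matrix and every admissible direction,*
$$\sup_{t\ge0}\|\partial_sP^t\|\le Cn,\qquad \sup_{t\ge0}\|\partial_s^2P^t\|\le Cn^2 .$$
*If $\tau$ is the exit time from a set $\mathsf T$ containing $s$ and $x$, then*
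$$\sum_{t,y}\bigl|\partial_s\mathbb P_x(\tau=t,X_\tau=y)\bigr|\le C|\mathsf T|.\tag{3}$$

The chain may use row $s$ arbitrarily often, yet the influence of that row stays bounded. Summing over rows and integrating along a segment gives a global version.

**Corollary 1 (Condition numbers).** *If $|P-\widetilde P|\le\delta\min\{P,\widetilde P\}$ entrywise and all periods are at most $d$, then*
$$\|P^\infty-\widetilde P^\infty\|\le2n\delta,\qquad\|E-\widetilde E\|\le2nd\delta,\qquad\sup_t\|P^t-\widetilde P^t\|\le Cn^2\delta .$$

### 3.3 The phase ladder

Fix $n\ge96$, $3\le d\le n/32$ and $0<p\le1/4$. Put $k=\lfloor n/14\rfloor$ and $\theta=2\pi/d$. Let $\ell\ge0$ be the least integer with $2^{-\ell}\le1-\cos\theta$. For $0\le\delta\le1/(kd)$, define $P_\delta$ as follows, reading the indices of $c_j$ and $o_j$ modulo $d$.

- The states $o_0,\dots,o_{d-1}$ form a deterministic closed cycle.
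- A transient ring has moves $c_j\to c_{j+1}$ for $j\ne0$. From $c_0$ the chain moves to $x_1^+$, $x_1^-$ or $x_1^0$, each with probability $1/3$.
- The ladders $x^+$ and $x^-$ have $k$ rungs each, and $x^0$ has $k+\ell$. At rung $i$, a failure leads to $c_{i+1}$ and a success leads to the next rung.
- A success at the top of $x^+$, $x^-$, $x^0$ leads to $c_{k+2}$, $c_k$, $o_{k+\ell+1}$, respectively.
- The success probability is $p(1+\delta)$ on $x^+$, $1/2$ on the last $\ell$ rungs of $x^0$, and $p$ elsewhere.

Isolated absorbing states bring the total to $n$.

**Proposition 1 (Equal gains, different profiles).** *We have $P_\delta\in\mathcal M(n,d,p)$ and $|P_\delta-P_0|\le\delta\min\{P_\delta,P_0\}$. Let $r(o_j)=(1+\sin j\theta)/2$ and $r=0$ elsewhere. Then the gain does not depend on $\delta$, while*
$$E_\delta r(c_0)-E_0r(c_0)\ge\frac{kd\delta}{408},\qquad\|b_\delta(c_0)-b_0(c_0)\|_1\ge\frac{kd\delta}{204}.$$

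The second bound of Corollary 1 is therefore sharp. So is the third: take $d=\lfloor n/32\rfloor$ and let $t\to\infty$ along multiples of $d$.

## 4 Sample-based estimation without mixing parameters

The plug-in estimator queries every state $m$ times, forms the empirical matrix $\widehat P$, and computes each target from $\widehat P$. It uses $nm$ queries. Proofs for this section are in Appendix C.

### 4.1 From row sensitivities to estimation error

Corollary 1 adds up the errors of all rows, which would waste a factor $n$ in the query count. The next lemma uses their independence.

**Lemma 2 (Plug-in error).** *Let $P\in\mathcal M(n,d,p)$, $\kappa\ge1$ and $0<\varepsilon\le1$. Let $\Phi$ be a $C^2$ map from stochastic matrices with the support of $P$ to a finite-dimensional normed space. Suppose that at every stochastic $Q$ with $|Q-P|\le P/2$:*

1. *$\|\partial_s\Phi\|\le\kappa$ and $\|\partial_s^2\Phi\|\le\kappa^2$ in all admissible directions;*
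2. *$\mathbb E\|\sum_{s\in S}\partial_s\Phi\|\le\kappa\sqrt{|S|}$ for every set of rows $S$ and all independent, centered, admissible random directions.*

*If $m\ge Cn\kappa^2\log(2n)/(p\varepsilon^2)$, then with probability at least $0.95$ both $|\widehat P-P|\le\varepsilon P/2$ and $\|\Phi(\widehat P)-\Phi(P)\|\le\varepsilon$.*

The reward curve has exponentially many relevant times, so a union bound over them is too costly. The following estimate depends on their number only through an iterated logarithm.

**Lemma 3 (Maximal inequality).** *Let $\|\phi\|\le1$, $t^*\ge1$ and $\mu=\max\{2,\log(n\log_2(2t^*))\}$. For independent, centered, admissible random directions,*
$$\mathbb E\max_{t\le t^*}\Bigl\|\sum_{s\in S}\partial_sP^t\phi\Bigr\|\le Cn\log(n)\sqrt{\mu|S|}.$$

### 4.2 Minimax query complexity

**Theorem 2 (Upper bounds).** *Let $P\in\mathcal M(n,d,p)$, $0<\varepsilon\le1$ and $\iota=\log(2n/(p\varepsilon))$. Each statement holds with probability at least $2/3$.*

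*(a) If $nm\ge Cn^2\iota^2/(p\varepsilon^2)$, then $\|\widehat\rho-\rho\|\le\varepsilon$ and $\|\widehat h-h\|\le\varepsilon B$.*

*(b) If $nm\ge Cn^2d^2\iota^2/(p\varepsilon^2)$, then $\|\widehat Er-Er\|\le\varepsilon$ and $\max_x\|\widehat b(x)-b(x)\|_1\le\varepsilon$. Moreover, $\|\widehat v-v^\star\|$ and $\|\widehat g-g^\star\|$ are at most $\varepsilon B$ for every choice of anchors.*

*(c) If $nm\ge Cn^4\iota^4/(p\varepsilon^2)$, then $\sup_{t\ge0}\|\widehat P^tr-P^tr\|\le\varepsilon$.*

**Theorem 3 (Lower bounds).** *Let $n\ge96$, $3\le d\le n$, $0<p\le1/4$ and $0<\varepsilon\le c$. Consider an adaptive algorithm that is given the reward, the support graph and the anchors, and that succeeds with probability at least $2/3$ on every such input from $\mathcal M(n,d,p)$. Its worst-case number of queries is at least*

*(a) $cn^2/(p\varepsilon^2)$ to estimate $\rho$ within $\varepsilon$;*

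*(b) $cn^2d^2/(p\varepsilon^2)$ to estimate any one of $Er$ within $\varepsilon$, the rows of $b$ within $\varepsilon$ in $\ell_1$, or $v^\star$ within $\varepsilon B$;*

*(c) $cn^4/(p\varepsilon^2)$ to estimate $(P^tr)_{t\ge0}$ uniformly within $\varepsilon$, when $d=n$.*

On the phase ladder $g^\star=Er$, so (b) also applies to estimating $g^\star$ within $\varepsilon$. An absorption episode from $c_0$ lasts at least $p^{-\lfloor n/14\rfloor}$ steps in expectation. The estimator of [1] therefore uses exponentially many queries on these chains, while the plug-in estimator uses polynomially many.

## 5 Conclusion

In terms of dimension, period and edge rarity, the query bound of [1] can be lowered to $n^2d^2/(p\varepsilon^2)$ up to logarithms, and no further. Although the decomposition is algebraically equivalent to gain and bias, it is harder to learn by a factor $d^2$.

These are worst-case rates, and bounds that use absorption and mixing times can be smaller on fast chains. The bias and the anchor-gauge pair are measured on the scale $B$, which can be exponentially large. The lower bound for $v^\star$ concerns prescribed anchors, and we do not determine the rate when the learner may choose them.

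## A Related work

### A.1 Evaluation and learning beyond ergodicity

The decomposition and the basis $b$ are due to [1]. That paper mentions plug-in estimation without a rate, and its lower bound concerns support recovery. Other multichain guarantees involve bias spans, transient times or cover times [2, 3]. Li, Wang and Yang [4] use multiplicative perturbation analysis to remove the horizon from the number of episodes. Each episode still contains a horizon's worth of queries, whereas Theorem 2(c) bounds the total number of queries.

### A.2 Perturbation of Markov chains

O'Cinneide [5] proved that stationary laws have relative condition number $O(n)$, with refinements in [6, 7]. Lemma 1 is a direct extension of this theory through the forest formula [8]. Time-uniform bounds such as [9] depend on a rate of ergodicity. We know of no published counterpart of Theorem 1 that depends on dimension alone.

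### A.3 Origins of the techniques

Amplifying a likelihood ratio along a rare path is standard in finite-memory testing [10], and [11] observed that a time-invariant machine can exploit a known reading time. The potential in Lemma 4 adapts the weight lemma for regular branching programs [12]. Recovering powers from derivatives of the resolvent is familiar from the Kreiss matrix theorem [13]. The interpolation in Lemma 2 is the Margulis–Russo formula, used in the spirit of Pisier's inequality and [14].

## B Proofs for Section 3

### B.1 Proof of Lemma 1

We use the forest formula [8]. Suppose every state can reach a set of roots. A forest selects one outgoing edge at each other state without creating a cycle, and its weight is the product of the selected probabilities. The probability of first entering the roots at $y$ from $x$ is the weight of the forests leading $x$ to $y$, divided by the weight of all forests. In an irreducible chain, $\pi(y)$ is proportional to the weight of the trees rooted at $y$.

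Apply the formula to $(X_t,\,t\bmod d_i)$, taking as roots all pairs whose first coordinate is recurrent. Then $b_{i,k}(x)$ is a ratio of polynomials with nonnegative coefficients. These involve only transient rows and have degree at most $d_i$ in each. Likewise, $\pi_i(y)$ is such a ratio of degree at most one in each recurrent row.

A polynomial $Z$ with nonnegative coefficients and degree at most $d$ in row $s$ satisfies $|\partial_sZ|\le dZ$ and $|\partial_s^2Z|\le d^2Z$. The quotient rule and (1) give the bounds for $E$. For $P^\infty$, omit the clock. For $P^{(\lambda)}$, apply the formula to the chain that moves from each state to an absorbing copy of it with probability $\lambda/(1+\lambda)$, and otherwise follows $P$. ∎

### B.2 A renewal estimate

For power series, write $A\preceq A'$ if $|[z^t]A|\le[z^t]A'$ for all $t$. If $A$ has summable coefficients, put $A^\circ=A(1)-A$.

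**Lemma 4.** *Let $N$ have nonnegative coefficients, with $N(0)=0$ and $0<N(1)<\infty$. If $N_1\preceq N$, every coefficient of $N(1)N_1^\circ/(N^\circ)^2$ has modulus at most $2$.*

*Proof.* Scale both series so that $N(1)=1$. Let $\xi,\xi'$ be independent with generating function $N$. Let $u_j=[z^j](1/N^\circ)$ be the renewal sequence, with $u_j=0$ for $j<0$. The coefficient of $z^t$ in question is
$$\sum_{j\le t}u_j\sum_i([z^i]N_1)(u_{t-j}-u_{t-j-i}).$$
Since $u_i=\mathbb Eu_{i-\xi}$ for $i\ge1$, its modulus is at most
$$u_t+\sum_{j<t}u_jD_j,\qquad D_j=\mathbb E|u_{t-j-\xi}-u_{t-j-\xi'}|.$$

Let $Y_j$ be the time remaining until a renewal. This chain starts at $0$, jumps from $0$ to $\xi-1$, and otherwise decreases by one. It satisfies $\mathbb P(Y_j=0)=u_j$ and has invariant measure $\nu_i=\mathbb P(\xi>i)$, with $\nu_0=1$. From any starting point, $(u_{t-j-Y_j})_{j\le t}$ is a martingale. Define
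$$V_j=\mathbb E\sum_{i\ge0}\nu_i\min\{u_{t-j-Y_j},\,u_{t-j-i}\}.$$
Then $V_t=u_t$. Decomposing at the last renewal gives $V_0\le\sum_i\nu_iu_{t-i}=1$.

By invariance of $\nu$, we obtain $V_{j+1}$ from $V_j$ by advancing time and moving $Y_j$ and $i$ one independent step. By concavity of the minimum, no term increases in expectation. The term with $Y_j=i=0$ has weight $u_j$ and decreases by $D_j/2$. Hence $\sum_{j<t}u_jD_j\le2(1-u_t)$, which proves the claim. ∎

### B.3 A resolvent estimate

Fix a row $s$ and an admissible direction, and denote $\partial_s$ by a dot. Let $\tau_s$ and $\tau_s^+$ be the hitting and return times of $s$. With the convention $z^\infty=0$, set
$$R=(I-zP)^{-1},\qquad f=\mathbb E_sz^{\tau_s^+},\qquad U=\frac1{1-f},$$
$$\Gamma_x=\mathbb E_xz^{\tau_s},\qquad G_y=\sum_tz^t\,\mathbb P_s(X_t=y,\ t<\tau_s^+).$$
Define
$$R_1(x,y)=\Gamma_xUG_y,\qquad L(x,y)=\Gamma_xU\dot G_y,\qquad K=\dot fU.$$
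Thus $R_1$ counts the paths that visit $s$. Neither $R-R_1$ nor $\Gamma_x$ depends on row $s$. Each path counted by $f$ or $G_y$ uses that row at most once. These series are therefore affine in it, with $\dot f\preceq f$ and $\dot G_y\preceq G_y$. It follows that
$$\dot R=KR_1+L,\qquad\ddot R=2K^2R_1+2KL,\qquad R_1,L\preceq R.\tag{4}$$

Write $\mathcal A=\{R,R_1,L\}$. Fix $0<\gamma<1$, work on the circle $|z|=\gamma$, and let $\|\cdot\|_\gamma$ be its normalized $L^2$ norm. By Parseval's identity, a series with coefficients bounded by one has norm at most $(1-\gamma^2)^{-1/2}$.

For $w\ne s$ and $x,y\in\{s,w\}$, let $f_{xy}$ be the generating function of the first return from $x$ to $\{s,w\}$, on the event that it occurs at $y$. Put
$$\chi_w(z)=\frac{1-f_{ww}(\gamma)}{|1-f_{ww}(z)|}\le1,\qquad\chi_s=1.$$
Removing the initial loops at $w$ that avoid $s$ shows that $(1-f_{ww})A(w,y)\preceq(1-f_{ww})R(w,y)$ for $A\in\mathcal A$. Consequently, for every $w$,
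$$|A(w,y)(z)|\le\chi_w(z)\,R(w,y)(\gamma).\tag{5}$$

**Lemma 5.** *For every $A\in\mathcal A$ and every $w$, we have $\|K\,A(s,w)\,\chi_w\|_\gamma\le36(1-\gamma^2)^{-1/2}$.*

*Proof.* At fixed $\gamma$ the left side is continuous in $(P,\eta)$. By mixing $P$ with a positive stochastic matrix and rescaling $\eta$, we may assume that $P$ is irreducible.

If $w=s$, then $A(s,s)$ is $U$ or $0$. Since $f(1)=1$ and $\dot f(1)=0$, we have $KU=-\dot f^\circ/(f^\circ)^2$, and Lemma 4 applies.

Let $w\ne s$. Put $q=f_{sw}(1)$, $a=f_{ws}(1)$ and $\vartheta=\dot f_{sw}(1)/q=-\dot f_{ss}(1)/q$, so that $|\vartheta|\le1$. Define
$$\alpha=\frac{f_{ss}^\circ}q,\quad\beta=\frac{f_{ww}^\circ}a,\quad\omega=\frac{(f_{sw}f_{ws})^\circ}{qa},\quad\alpha_1=\frac{\dot f_{ss}^\circ}q,\quad\omega_1=\frac{(\dot f_{sw}f_{ws})^\circ}{qa},$$
$$\mathcal D=(1+\alpha)(1+\beta)-(1-\omega)=\alpha+\beta+\omega+\alpha\beta.$$
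We have $1-f_{ss}=q(1+\alpha)$ and $1-f_{ww}=a(1+\beta)$. Substituting into $f=f_{ss}+f_{sw}f_{ws}/(1-f_{ww})$ and $G_w=f_{sw}/(1-f_{ww})$ gives
$$U=\frac{1+\beta}{q\mathcal D},\qquad K=-\frac{\alpha_1(1+\beta)+\vartheta\beta+\omega_1}{\mathcal D},\qquad|A(s,w)|\le\frac1{a|\mathcal D|}.\tag{6}$$

We now compare $\mathcal D$ with the denominator of a single renewal process. Both $\alpha$ and $\beta$ have nonnegative real part, and $|1-\omega|\le1$. Therefore
$$|\mathcal D|\ge\sqrt{(1+|\alpha|^2)(1+|\beta|^2)}-1\ge|\alpha\beta|.$$
Set $\Lambda=1+\beta(\gamma)$ and
$$N=\Lambda f_{ss}/q+f_{ww}/a+f_{sw}f_{ws}/(qa).$$
Then $N(1)\ge1/a$ and $N^\circ=\mathcal D-\alpha\beta+\beta(\gamma)\alpha$. Since $0\le\beta(\gamma)\le\operatorname{Re}\beta(z)$, we get $|N^\circ|\le3|\mathcal D|$.

Using $\chi_w=\Lambda/|1+\beta|\le1$ in (6), we conclude that
$$|K\,A(s,w)|\,\chi_w\le9N(1)\,\frac{|\Lambda\alpha_1|+|\vartheta\beta+\omega_1|}{|N^\circ|^2}.$$
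Both $\Lambda\alpha_1$ and $\vartheta\beta+\omega_1$ have the form $N_1^\circ$ with $N_1\preceq N$. Lemma 4 and Parseval's identity finish the proof. ∎

### B.4 Proof of Theorem 1

Decomposing at the first visit to $s$ gives
$$\partial_sP^t(x,\cdot)=\sum_{j\le t}\mathbb P_x(\tau_s=j)\,\partial_sP^{t-j}(s,\cdot).\tag{7}$$
The same decomposition applies to second derivatives and to exit laws. It therefore suffices to start at $s$.

**First derivative.** We use the identity $[z^t]R^3=\binom{t+2}2P^t$. By (4), $\partial_sR^3$ is a sum of three terms $\preceq R^3$ and three terms $KA_1A_2A_3$ with $A_i\in\mathcal A$.

For any $A_1,A_2,A_3\in\mathcal A$ and any vector $\phi$, put $W=K(A_1A_2A_3\phi)(s)$. By (5),
$$|W|\le\sum_{w,y}|KA_1(s,w)|\,\chi_w\;R(w,y)(\gamma)\;|A_3\phi(y)|.\tag{8}$$
If $\|\phi\|\le1$, then $A_3\phi(y)$ has coefficients bounded by one. Also $\sum_{w,y}R(w,y)(\gamma)=n/(1-\gamma)$. By Lemma 5 and Cauchy–Schwarz, the mean of $|W|$ on the circle is at most $36n/(1-\gamma)^2$.

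For $t\ge1$, take $\gamma=t/(t+1)$. Cauchy's formula gives
$$|[z^t]W|\le36e\,n(t+1)^2\le200\,n\tbinom{t+2}2.\tag{9}$$
Hence $\|\partial_sP^t\|\le600n+3$.

**Exit law.** Make all states outside $\mathsf T$ absorbing. For $y\notin\mathsf T$, let $\phi_y(w)=\mathbf 1\{w\in\mathsf T\}P(w,y)$. Then $P^t\phi_y(s)=\mathbb P_s(\tau=t+1,X_\tau=y)$. Differentiating $\phi_y$ contributes at most $1$ to (3), and the terms $\preceq R^3$ contribute at most $3$.

For each of the other three terms, let $W_y$ be the series $W$ with $\phi=\phi_y$. In (8), bound $|A_3\phi_y|$ by $R(\gamma)\phi_y$. Cauchy–Schwarz in $t$ and Lemma 5 yield
$$(1-\gamma^2)\sum_{t,y}|[z^t]W_y|\gamma^{2t}\le36\sum_{w,y}(R(\gamma)^2\phi_y)(w)=36\sum_{w\in\mathsf T}\mathbb E_w[\tau\gamma^{\tau-1};\tau<\infty].$$
Integrate over $\gamma\in(0,1)$. The right side integrates to at most $36|\mathsf T|$, and
$$\int_0^1(1-\gamma^2)\gamma^{2t}\,d\gamma=\frac2{(2t+1)(2t+3)}\ge\frac14\binom{t+2}2^{-1}.$$
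This proves (3).

**Second derivative.** We first show that $|K|\le Cn$ on the open unit disk. For $\lambda>0$, add a new state and move to it from $s$ with probability $\lambda/(1+\lambda)$. Divide the rest of row $s$, and $\eta$, by $1+\lambda$. Starting from $s$, the exit time from the original states has generating function $\lambda z/(\lambda+1-f)$. By (3),
$$\frac{\lambda|\dot f(z)|}{|\lambda+1-f(z)|^2}\le Cn.$$
Choosing $\lambda=|1-f(z)|$ gives $|K(z)|\le4Cn$.

By (4), $\partial_s^2R^3$ is a sum of $36$ terms $K^jA_1A_2A_3$ with $0\le j\le2$, counted with multiplicity. Terms with $j=0$ are $\preceq R^3$, and terms with $j=1$ obey (9). For $j=2$, the proof of (9) applies with an extra factor $\sup|K|\le Cn$. ∎

### B.5 Proof of Proposition 1

Let $\lambda=1-\cos\theta$ and $\sigma=2^{-\ell}$. Since $2^{-d}\le8/d^2\le\lambda\le3/2$, we have $\ell\le d$ and $\lambda/2<\sigma\le\lambda$. The construction uses $3k+2d+\ell\le n$ states. Membership in $\mathcal M(n,d,p)$ and the relative bound follow from the listed probabilities. Apart from the isolated states, every state is absorbed in the cycle and has gain $1/2$.

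Label each state by its subscript, and let $\Theta_t$ be the label of $X_t$ minus $t$, modulo $d$. A success at the top of $x^+$ adds $1$ to $\Theta_t$, and a success at the top of $x^-$ subtracts $1$. No other move changes it. The law of its final value $\Theta$ is $b_\delta(c_0)$.

Each visit to $c_0$ starts an independent trial. With $A=(1+\delta)^k$, the probabilities that a trial adds $1$, subtracts $1$, or ends in absorption are in the ratio $A:1:\sigma$. Conditioning on the first such event gives
$$\psi:=\mathbb E_{c_0}e^{i\theta\Theta}=\frac{\sigma}{\sigma+(A+1)\lambda-i(A-1)\sin\theta}.$$

Put $y=(A-1)\sin\theta/\lambda=(A-1)\cot(\pi/d)$. Since $k\delta\le1/3$, we have $k\delta\le A-1\le2k\delta$. Also $d/6\le\cot(\pi/d)\le d/\pi$. Thus $A\le2$ and $kd\delta/6\le y\le1$, so
$$\operatorname{Im}\psi=\frac{(\sigma/\lambda)\,y}{(\sigma/\lambda+A+1)^2+y^2}\ge\frac y{34}\ge\frac{kd\delta}{204}.$$
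At $\delta=0$ the imaginary part vanishes. Both inequalities now follow from $\operatorname{Im}\psi=\mathbb E\sin(\theta\Theta)$ and $E_\delta r(c_0)=(1+\operatorname{Im}\psi)/2$. ∎

## C Proofs for Section 4

If $\xi_s$, $s\in S$, are independent centered vectors of norm at most $a$ in a Hilbert space, then for $\mu\ge2$,
$$\Bigl(\mathbb E\Bigl\|\sum_{s\in S}\xi_s\Bigr\|^\mu\Bigr)^{1/\mu}\le Ca\sqrt{\mu|S|}.\tag{10}$$
This follows from the second moment and the bounded-differences inequality.

### C.1 Proof of Lemma 2

Put $\delta=\sqrt{3\log(100n^2)/(mp)}$, which is at most $\varepsilon/2$. By the Chernoff bound, the event $\mathcal G_s=\{|\widehat P(s,\cdot)-P(s,\cdot)|\le\delta P(s,\cdot)\}$ fails with probability at most $1/(50n)$. Set
$$\Delta_s=(\widehat P(s,\cdot)-P(s,\cdot))\mathbf 1_{\mathcal G_s}.$$
The untruncated error is centered, so Cauchy–Schwarz gives $|\mathbb E\Delta_s|\le\delta P(s,\cdot)/\sqrt n$.

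Let $P_S$ be $P$ with $\Delta_s$ added to each row $s\in S$. Then $P_{[n]}=\widehat P$ on the event $\bigcap_s\mathcal G_s$, which has probability at least $0.98$.

Let $\mathbb E_u$ average over a set $S$ that contains each state independently with probability $u$. Differentiating $\mathbb E_u\Phi(P_S)$ in $u$ gives
$$\Phi(P_{[n]})-\Phi(P)=\int_0^1\mathbb E_u\sum_{s\notin S}\bigl(\Phi(P_{S\cup\{s\}})-\Phi(P_S)\bigr)\frac{du}{1-u}.$$
By Taylor's theorem and condition 1, each summand is the derivative at $P_S$ in direction $\Delta_s-\mathbb E\Delta_s$, up to an error of norm at most $\kappa\delta/\sqrt n+2\kappa^2\delta^2$.

Given $S$ and $P_S$, the directions $(\Delta_s-\mathbb E\Delta_s)/(2\delta)$ for $s\notin S$ are independent, centered and admissible. Condition 2 and Jensen's inequality give
$$\mathbb E\|\Phi(P_{[n]})-\Phi(P)\|\le\int_0^1\frac{2\kappa\delta\sqrt n}{\sqrt{1-u}}\,du+\kappa\delta\sqrt n+2n\kappa^2\delta^2=5\kappa\delta\sqrt n+2n\kappa^2\delta^2.$$
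For large enough $C$ this is at most $\varepsilon/50$. Markov's inequality completes the proof. ∎

### C.2 Proof of Lemma 3

We use two published inequalities, with normalized measure on the unit circle.

- **Carleson–Hunt [15, 16].** For $a\in\ell_2$, the function $\sup_j|\sum_{t<j}a_tz^t|$ has $L^2$ norm at most $C\|a\|_2$. The same bound follows for tails.
- **Spijker [13].** A rational function $F$ of degree at most $n$ with no poles on the circle satisfies $\|F'\|_{L^1}\le n\|F\|_{L^\infty}$.

A superscript $s$ marks the objects of Section B.3 for row $s$. Fix a starting state $x$ and let $\nu_j^s=\mathbb P_x(\tau_s=j)$. The function $\Gamma_x^s$ is rational of degree at most $n$ and bounded by one on the disk. Spijker's inequality therefore gives $j\nu_j^s\le n$.

Define
$$W^s=K^s\bigl((R_1^sRR+RR_1^sR+RRR_1^s)\phi\bigr)(s),\qquad w_u^s=[z^u]W^s\Big/\tbinom{u+2}2 .$$
We have $w_0^s=0$, and $|w_u^s|\le600n$ by (9). By (4) and (7), $\partial_sP^t\phi(x)$ differs by at most $3$ from
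$$\sum_{j\le t}\nu_j^sw_{t-j}^s=\int_0^12(1-\gamma)\,[z^t]\bigl(\Gamma_x^s(z)W^s(\gamma z)\bigr)\,d\gamma.\tag{11}$$
The equality holds because $(u+1)(u+2)(1-\gamma)\gamma^u$ is a probability density on $(0,1)$.

**Restricting the radius.** Let $T$ be a power of two with $T\le t<2T$. Put $\lambda=n^2/T$ and
$$I_T=\{\gamma\in(0,1):1/(nT)\le1-\gamma\le\lambda\}.$$
For $u\le t$, the density above gives mass at most $3/n^2$ to $\{1-\gamma<1/(nT)\}$. Its mass on $\{1-\gamma>\lambda\}$ is zero if $\lambda\ge1$, and otherwise equals
$$(1-\lambda)^{u+1}(1+(u+1)\lambda)\le2e^{-(u+1)\lambda/2}.$$
Splitting at $j=t/2$ and using $j\nu_j^s\le n$, we obtain
$$\sum_{j\le t}2\nu_j^se^{-(t-j+1)\lambda/2}\le2e^{-n^2/4}+\frac{8n}{t\lambda}\le\frac Cn .$$
Since $|w_u^s|\le600n$, restricting (11) to $I_T$ changes it by at most $C$. Therefore
$$\max_{T\le t<2T}\Bigl|\sum_{s\in S}\partial_sP^t\phi(x)\Bigr|\le C|S|+\int_{I_T}2(1-\gamma)\Bigl\|\sum_{s\in S}\Gamma_x^s(z)W^s(\gamma z)\Bigr\|_{L^1}d\gamma.\tag{12}$$

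**A majorant common to all rows.** For $|z|=1$, let
$$M_y(z)=\mathbb E_y\sup_j\Bigl|\sum_{t\ge j}(\gamma z)^t\phi(X_t)\Bigr|.$$
Applying Carleson–Hunt to each trajectory and averaging gives $\|M_y\|_{L^2}\le C(1-\gamma^2)^{-1/2}$. At the point $\gamma z$,
$$R_1^s\phi(y)=\mathbb E_y\sum_{t\ge\tau_s}(\gamma z)^t\phi(X_t).$$
Hence $M_y$ dominates $|R\phi(y)|$ and every $|R_1^s\phi(y)|$.

Since $R_1^s(s,\cdot)=R(s,\cdot)$, inequality (5) lets us write
$$\Gamma_x^s(z)W^s(\gamma z)=\sum_{w,y}R(w,y)(\gamma)\,M_y(z)\,\xi_{wy}^s(z).$$
Here $\xi_{wy}^s$ is the function $K^sR(s,w)\chi_w^s$, evaluated at $\gamma z$ and multiplied by a deterministic function of modulus at most $3$.

Only $K^s$ depends on the random direction, and it does so linearly. For fixed $w,y$, the $\xi_{wy}^s$ are thus independent centered elements of $L^2$. By Lemma 5 their norms are at most $108(1-\gamma^2)^{-1/2}$.

By Cauchy–Schwarz, Minkowski's inequality and (10), the $L^\mu(\mathbb P)$ norm of the integrand in (12) is at most
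$$2(1-\gamma)\cdot\frac n{1-\gamma}\cdot\frac{C\sqrt{\mu|S|}}{1-\gamma^2}\le\frac{Cn\sqrt{\mu|S|}}{1-\gamma}.$$
Since $\int_{I_T}d\gamma/(1-\gamma)\le3\log n$, the left side of (12) has $L^\mu(\mathbb P)$ norm at most $Cn\log(n)\sqrt{\mu|S|}$. There are at most $e^\mu$ pairs $(x,T)$ with $T\le t^*$, so taking their maximum costs a factor at most $e$. ∎

### C.3 Proof of Theorem 2

**Parts (a) and (b).** Lemma 1 and (10) bound the $L^\mu(\mathbb P)$ norm of $\sum_{s\in S}\partial_sE(x,y)$ by $Cd\sqrt{\mu|S|}\,E(x,y)$. Sum over $y$, take $\mu=2+\log n$, and maximize over $x$. This shows that Lemma 2 applies to $E$ with $\kappa=Cd\sqrt{\log(2n)}$. In the same way it applies to $P^\infty$ and $P^{(\lambda)}$ with $\kappa=C\sqrt{\log(2n)}$.

Apply Lemma 2 with accuracy $\varepsilon'=\varepsilon/100$. The claims for $\rho$ and $Er$ follow. So does the claim for $b$, because $b_{i,k}(x)=E(x,C_{i,k})$.

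For the bias, take $\lambda=1/B$, a choice made only in the analysis. Checking on the range and the kernel of $P^\infty$ gives
$$I+\lambda H=(I-P^{(\lambda)}+P^\infty)^{-1}.$$
This inverse has norm at most $2$. Passing to $\widehat P$ changes the matrix being inverted by at most $2\varepsilon'$, so the new inverse has norm at most $4$. The resolvent identity yields $\|\widehat H-H\|\le16\varepsilon'B$.

Finally, $\|\Pi\|,\|\widehat\Pi\|\le2$ and $\|\widehat\Pi-\Pi\|\le\varepsilon'$. By (2), $\|\widehat v-v^\star\|\le33\varepsilon'B$ and
$$\|\widehat g-g^\star\|\le2\|\widehat v-v^\star\|+2B\|\widehat P-P\|\le67\varepsilon'B.$$

**Part (c).** Let $Q$ be stochastic with $|Q-P|\le P/2$, and let $E_Q$ be its peripheral projection. Put $a=(p/2)^{n^2}$.

From any state, the recurrent set is reached within $n^2$ steps with probability at least $a$. Two states in the same cyclic class have paths of length $n^2$ to a common state, as a shortest path to the diagonal of the product graph shows. Their $n^2$-step laws therefore overlap in mass at least $a$. Using one half of the time for absorption and the other for coupling gives
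$$\|Q^t-Q^tE_Q\|\le4(1-a)^j\qquad(t\ge2n^2j).$$

Set $t_0=2n^2\lceil a^{-1}\log(32/\varepsilon)\rceil$ and $t^*=t_0+n!$. Each $t>t^*$ is congruent modulo $n!$ to some $t'\in[t_0,t^*]$. Then $Q^tE_Q=Q^{t'}E_Q$, so $\|Q^t-Q^{t'}\|\le\varepsilon/4$. This applies to $P$ and, on the event of Lemma 2, to $\widehat P$. It therefore suffices to achieve error $\varepsilon/2$ for all $t\le t^*$.

Apply Lemma 2 to $\Phi(Q)=(Q^tr)_{t\le t^*}$ with the supremum norm. In Lemma 3 we have $\mu\le C\iota$. Theorem 1 and Lemma 3 thus verify the two conditions with $\kappa=Cn\iota^{3/2}$, and $m\ge Cn^3\iota^4/(p\varepsilon^2)$ suffices. ∎

### C.4 Proof of Theorem 3

In each pair below, the two chains have the same support and differ only on the ladder $x^+$. The divergence contributed by one query is at most
$$\mathrm{KL}\bigl(\mathrm{Ber}(p(1+\delta))\,\|\,\mathrm{Ber}(p)\bigr)\le\frac{p\delta^2}{1-p}\le\tfrac43p\delta^2.$$
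By the chain rule and Pinsker's inequality, an adaptive test that is correct with probability $2/3$ under both chains needs $c/(p\delta^2)$ queries. It remains to choose $\delta$ so that no output is accurate for both chains.

**Part (a).** Keep only $c_0$ and the ladders $x^+$ and $x^-$, each entered with probability $1/2$. Failures return to $c_0$. The two tops lead to absorbing states with rewards $1$ and $0$, respectively. Pad to $n$ states as before. With $A=(1+\delta)^k$ and $k\delta\le1/3$,
$$\rho_\delta(c_0)=\frac A{A+1}\ge\frac12+\frac{k\delta}6,\qquad\rho_0(c_0)=\frac12.$$
Take $\delta=13\varepsilon/k$.

**Part (b) for $Er$ and $b$.** Replacing $d$ by $\min\{d,\lfloor n/32\rfloor\}$ loses only a constant factor. Apply Proposition 1 with $\delta=C\varepsilon/(kd)$. The condition $kd\delta\le1$ holds because $\varepsilon\le c$.

**Part (c).** Use the same pair with period $\lfloor n/32\rfloor$. Along multiples of that period, $P_\delta^tr\to E_\delta r$, so the two reward curves are more than $2\varepsilon$ apart.

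**Part (b) for $v^\star$.** Keep the transient part of the phase ladder and enlarge the closed class. Let $k_0=k+\ell+d+1$, and let $k'$ be the least integer with $k'\ge2k_0$ and $d\mid k'+1$.

A *lane* consists of the ring $o_0,\dots,o_{d-1}$ and rungs $y_1,\dots,y_{k'}$. Its deterministic moves are $o_0\to y_1$ and $o_j\to o_{j+1}$ for $j\ne0$. From $y_i$ the chain advances with probability $p$ and otherwise moves to $o_{i+1}$. Add a primed copy of the lane. Advancing from $y_{k'}$ leads to $o_0'$, and advancing from $y_{k'}'$ leads to $o_0$.

The two lanes form one closed class of period $d$, and $b_\delta(c_0)$ is unchanged. The construction uses at most $7k+16d\le n$ states.

Let $T_\times=\mathbb E_{o_0'}\tau_{o_0}$, so that $T_\times\ge p^{-k'}\ge k'+d$. A transient trial lasts at most $k_0$ steps and is absorbed with probability at least $p^{k_0}$. The expected absorption time is thus at most $2k_0p^{-k_0}\le T_\times$. Every state in the lanes reaches $\{o_0,o_0'\}$ within $k'+d$ steps. Hence all non-isolated states satisfy $\mathbb E_x\tau_{o_0}\le2T_\times$. For any reward and any such state,
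$$h(x)-h(o_0)=\mathbb E_x\sum_{t<\tau_{o_0}}(r-\rho)(X_t).\tag{13}$$
Since $P^\infty h=0$, this gives $B\le8T_\times$ for both chains.

Now give reward $1$ to the primed lane, $0$ to the other lane, and $1/2$ to the transient states. By symmetry the gain is $1/2$, and $h$ changes sign when the lanes are exchanged. Equation (13) gives $h(o_0')=T_\times/4$, and hence
$$h(o_j')=-h(o_j)\ge T_\times/4\qquad\text{for all }j.$$
Neither these values nor $h(c_0)=h(o_{k+\ell+1})$ depend on $\delta$.

Prescribe the anchor $o_j'$ when $b_{\delta,j}(c_0)>b_{0,j}(c_0)$, and $o_j$ otherwise, using the same anchors for both chains. By (2) and Proposition 1,
$$|v_\delta^\star(c_0)-v_0^\star(c_0)|\ge\frac{T_\times}4\|b_\delta(c_0)-b_0(c_0)\|_1\ge\frac{T_\times kd\delta}{816}.$$
For $\delta=C\varepsilon/(kd)$ with $C$ large, this exceeds $16\varepsilon T_\times$, which bounds the sum of the two error tolerances. ∎
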